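# On closed forms for $\ell_p$–approximate solutions of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be $m\times n$ of rank $n$, let $b\notin R(A)$, and let $1<p<\infty$, $p\ne2$. The minimizer of $\sum\lambda_i|(Ax-b)_i|^p$ is a function of the weights $\lambda_i>0$, known explicitly when $m=n+1$. We determine all $A,b,p$ for which it has a **closed form**, that is, an expression by arithmetic operations, integrals and exponentials. The answer depends only on $p$ and on the matroid $M$ of the system, which may be assumed connected. Main results:

(a) If $M$ is 3-connected, $m\ge3$, and $p-1=e/f$ in lowest terms, then the solution is algebraic of degree $e^nf^{m-n-1}$, and its Galois group is the full symmetric group.

(b) If $p\notin\{3,4,5,\frac32,\frac43,\frac54\}$, there is a closed form if and only if $M$ is series-parallel. For each of these six exponents we describe all further cases.

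(c) With the weights fixed and $b$ variable, the solution has a closed form only when it is linear in $b$. This holds for all weights if $p$ is irrational, and for almost all weights if $p$ is rational and not one of the six.

**Key words:** Linear equations. $\ell_p$–approximate solutions. Solvability by quadratures. Galois groups. Matroid connectivity. Nonlinear networks.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$, let $b\in\mathbb R^m$ lie outside the range $R(A)$, and let $1<p<\infty$. For a vector $\lambda$ of positive **weights** put

$$\mu(\lambda):=\min_{x\in\mathbb R^n}\ \sum_{i=1}^m\lambda_i\,|(Ax-b)_i|^p. \tag{1.1}$$

The minimizer $x(\lambda)$ is the **$\ell_p$–approximate solution** of $Ax=b$, after the $i$th equation is multiplied by $\lambda_i^{1/p}$. Its **residual** is $r(\lambda):=Ax(\lambda)-b$. The rank assumption costs nothing, since the residual depends on $A$ only through $R(A)$.

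For $p=2$ the solution is a rational function of the data. For other $p$, Miao and Ben-Israel [10, Theorem 3.2] solved the case $m=n+1$. With $q:=p/(p-1)$ their formula reads

$$x(\lambda)=\frac{\sum_I\pi_I\,A_{I*}^{-1}b_I}{\sum_I\pi_I},\qquad \pi_I=|\det A_{I*}|^q\prod_{i\in I}\lambda_i^{q-1}, \tag{1.2}$$

where $A_{I*}$ runs over the nonsingular $n\times n$ submatrices. They also showed that linearity in $b$ can fail when $m>n+1$. This does not exclude a nonlinear formula, and we ask for which systems one exists. We use Liouville's notion of a formula, see [8].

**Definition 1.1** A **tower** is a chain $\mathbb C(\lambda)=\mathbb F_0\subset\dots\subset\mathbb F_N$ of fields of meromorphic functions on a connected open subset of $\mathbb C^m$, where $\mathbb F_j=\mathbb F_{j-1}(t_j)$, and either all partial derivatives $\partial t_j$, or all quotients $\partial t_j/t_j$, lie in $\mathbb F_{j-1}$. A function has a **closed form** near a point if its components extend to elements of a tower on a complex neighborhood. If algebraic steps are also allowed, we speak of a **generalized closed form**. The same terms apply to functions of other variables.

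Closed forms include radicals, real powers, exponentials and logarithms, and are preserved by differentiation. By the chain rule they can be composed, away from the zeros and poles of the finitely many functions that define a tower.

Some notation: Let $E:=\{0,1,\dots,m\}$ and

$$L:=\{(x_0,\ Ax-x_0b):\ x_0\in\mathbb R,\ x\in\mathbb R^n\}\subset\mathbb R^E. \tag{1.3}$$

The **matroid** $M$ of the system is that of the coordinate functionals on $L$. Thus $\operatorname{rk}S$ is the dimension of the projection of $L$ on the coordinates $S\subset E$. Put

$$\kappa(S):=\operatorname{rk}S+\operatorname{rk}(E\setminus S)-\operatorname{rk}E.$$

Then $M$ is **connected** if $\kappa(S)\ge1$ for all nonempty proper $S$. It is **3-connected** if, in addition, $\kappa(S)\ge2$ whenever $S$ and $E\setminus S$ both have at least two elements. We call the system **prime** if $M$ is 3-connected and $m\ge3$. The residual vanishes outside the connected component of $0$, so the other components can be discarded. For matroid theory we refer to [11].

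Bajaj [1] used Galois groups to exclude solutions by radicals for the Fermat–Weber problem. Kubjas, Kuznetsova and Sodomaco [9] studied the algebraic degree of $p$-norm distance problems for integer $p$. For such $p$ our degree is the Bézout number $(p-1)^n$, and the point of our result is the group. For networks, Kalman and Krauthgamer [7] showed that series and parallel reductions work for all $p$, whereas a local star–triangle transformation exists only for $p=1,2,\infty$. This excludes one method of solution, but not formulas in general. We know of no earlier classification of the systems (1.1) that have a closed form.

The paper is arranged as follows.

- § 2 reduces a system to prime systems.
- § 3 finds the degree and Galois group of every prime system for rational $p\ne2$. No genericity of $A$ or $b$ is assumed.
- § 4 shows that for irrational $p$ a prime system has no generalized closed form.
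- § 5 gives the classification, and applies it to networks.
- § 6 fixes the weights and lets $b$ vary, as in [10].

## 2 Residuals and prime factors

Products, quotients and powers of vectors are taken componentwise. Let

$$P:=R([A,b]),\qquad Q:=N(A^T),\qquad k:=m-n=\dim Q.$$

Omitting coordinate $0$ identifies $L$ with $P$, and $L^\perp$ with $Q$. A vector $r=Ax-b$ is the optimal residual if and only if

$$w:=\lambda\,(\operatorname{sign}r)\,|r|^{p-1}\in Q. \tag{2.1}$$

We call $\lambda$ **regular** if $r(\lambda)$ has no zero component. For $S\subset\{1,\dots,m\}$ let $P_S$ and $Q_S$ be the subspaces of vectors vanishing on $S$.

**Lemma 2.1** Let $1<p<\infty$.

(a) $\dim P_S+\dim Q_S=m+1-|S|-\kappa(S)$.

(b) The weights for which $r(\lambda)$ has zero set $S$ form an analytic image of a manifold of dimension at most $m-\kappa(S)$.

(c) If $M$ is connected, the regular weights form a dense open set, on which $r$ and $w$ are analytic. Their values on any nonempty open subset span $P$ and $Q$ respectively.

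**Proof.** (a) The two dimensions are $n+1-\operatorname{rk}S$ and $|E\setminus S|-\operatorname{rk}(E\setminus S)$.

(b) By (2.1), such a $\lambda$ is determined by $\lambda_S$, by $w\in Q_S$, and by $r$, which lies in an affine hyperplane of $P_S$.

(c) The residual is continuous in $\lambda$, so the regular weights form an open set, dense by (b). Analyticity follows from the implicit function theorem. Finally, every pair $(Ax-b,w)$ with $w\in Q$ close to a regular optimal pair satisfies (2.1) for a nearby $\lambda$. □

Any subspace with a connected matroid on at least two elements has the form (1.3), whichever coordinate is given the role of $0$.

Suppose now that $M$ is connected, and that $\kappa(S)=1$ for some $S\subset\{1,\dots,m\}$ with $2\le|S|\le m-1$. The span of the coordinate functionals in $S$ meets the span of those in $E\setminus S$ in a line. Let $r_*$ span this line, and put

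$$L':=\{(r_{E\setminus S},r_*):r\in L\},\qquad L'':=\{(r_*,r_S):r\in L\}.$$

These are two smaller systems, with $*$ in the role of $0$ in $L''$. Their matroids are connected, and $M$ is their 2-sum [11, §8.3]. By counting dimensions, any two vectors of $L'$ and $L''$ with the same $r_*$ combine to a vector of $L$. Writing $\bar S:=\{1,\dots,m\}\setminus S$, we obtain by homogeneity

$$\mu(\lambda)=\mu'\big(\lambda_{\bar S},\mu''(\lambda_S)\big),\qquad (r_{\bar S},r_*)=r'\big(\lambda_{\bar S},\mu''(\lambda_S)\big),\qquad r_S=r_*\,r''(\lambda_S). \tag{2.2}$$

Repeated splitting ends with systems that are prime or have at most two equations. We call the prime ones the **prime factors** of the system. Their matroids do not depend on the choices made, and there are none exactly when $M$ is **series-parallel**, that is, the cycle matroid of a series-parallel network [11].

**Lemma 2.2** (a) If the solution of $L$ has a closed form near some point, so do the solutions of $L'$ and $L''$.

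(b) If the solutions of $L'$ and $L''$ have closed forms near all points of dense open sets, so does the solution of $L$.

**Proof.** (a) Take a regular $\lambda^0$ at which the closed form can be composed. Then $r_*\ne0$, and fixing $\lambda_{\bar S}$ gives a closed form for $r''=r_S/r_*$. Substituting $\lambda_S=\tau\lambda_S^0/\mu''(\lambda^0_S)$ gives one for $r'(\lambda_{\bar S},\tau)$.

(b) This follows from (2.2), since $\lambda\mapsto\lambda_S$ and $\lambda\mapsto(\lambda_{\bar S},\mu''(\lambda_S))$ are continuous open maps. □

The next lemma is a matroid form of a theorem of Duffin [5].

**Lemma 2.3** Let $M$ be connected and $1<p<\infty$. The sign vector of $r(\lambda)$ is the same for all regular $\lambda$ if and only if $M$ is series-parallel.

**Proof.** Consider the regions into which the hyperplanes $(Ax-b)_i=0$ cut $\mathbb R^n$. A recession direction $z\ne0$ of the region containing $x(\lambda)$ would give $w^TAz>0$, contrary to (2.1). So this region is bounded. Conversely, the maximizer of $\prod|r_i|$ in a bounded region satisfies $A^T(1/r)=0$, and is therefore optimal for $\lambda=|r|^{-p}$.

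The number of bounded regions is Crapo's invariant $\beta(M)$ [15]. For connected $M$ it is positive [3], and it equals $1$ exactly when $M$ is series-parallel [2]. □

We also need a classical fact.

**Lemma 2.4** An algebraic function of degree $d\ge5$ whose Galois group contains the alternating group $\mathfrak A_d$ has no closed form.

**Proof.** Consider a step $\mathbb F\subset\mathbb F(t)$ of a tower, with $t$ algebraic of degree $N$. If $\partial t\in\mathbb F$, then $Nt$ differs from the trace of $t$ by a constant, so $t\in\mathbb F$. If $\partial t/t\in\mathbb F$, then $t^N$ is a constant multiple of the norm of $t$, so $t^N\in\mathbb F$. Transcendental steps leave the Galois group unchanged. Hence every step replaces the group by a normal subgroup with cyclic quotient, which still contains $\mathfrak A_d$. □

## 3 The system is prime and $p$ is rational

Throughout this section the system is prime and $p-1=e/f$, where $e\ne f$ are coprime positive integers. Then $M$ and its dual $M^*$ are simple, and all single-element deletions and contractions of $M$ are connected [11, Chapter 8]. In particular $n\ge1$ and $k\ge2$. The matroids of $P$, $R(A)$ and $Q$ are $M\setminus0$, $M/0$ and $M^*\setminus0$, so all three are connected.

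**Theorem 3.1** Near any regular weight vector, the components of $x(\lambda)$ generate an extension of $\mathbb C(\lambda)$ of degree

$$d=e^n\,f^{\,k-1}. \tag{3.1}$$

The Galois group of its normal closure is the symmetric group $\mathfrak S_d$.

As in Harris [6], we compute the group as a monodromy group, starting from a transposition. The difficulty is that $A$ and $b$ are arbitrary, so coincidences between branch points cannot be removed by a perturbation.

Complexify $P$ and $Q$. Let $\mathbb T=(\mathbb C^*)^m/\mathbb C^*\subset\mathbb P^{m-1}$, let $U:=\mathbb P(P)\cap\mathbb T$ and $V:=\mathbb P(Q)\cap\mathbb T$, and define

$$\varphi:U\times V\to\mathbb T,\qquad\varphi(r,w):=w^f/r^e.$$

Both sides have dimension $m-1$. By (2.1), the optimal pair lies over $(\pm\lambda_i^f)$, with locally constant signs. The variety

$$X:=\{(r,w,\Lambda)\in\mathbb P(P)\times\mathbb P(Q)\times\mathbb T:\ w^f=\Lambda r^e\text{ in }\mathbb P^{m-1}\}$$

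is proper over $\mathbb T$. Let $X_S$ be the part where $r$ and $w$ have zero set $S$. Then $X_\emptyset\cong U\times V$, and Lemma 2.1(a) gives $\dim X_S\le m-1-\kappa(S)$. Hence

$$\dim X_{\{i\}}\le m-2,\qquad\dim X_S\le m-3\quad\text{if }|S|\ge2. \tag{3.2}$$

A generic fiber of $X$ therefore lies in $U\times V$, and consists of noncritical points of $\varphi$. It is the transversal preimage of the diagonal under the map

$$\mathbb P^n\times\mathbb P^{k-1}\to\mathbb P^{m-1}\times\mathbb P^{m-1},\qquad(r,w)\mapsto(\Lambda r^e,w^f).$$

This map multiplies the two hyperplane classes by $e$ and $f$, so the fiber has $d=e^nf^{k-1}$ points. Outside some hypersurface $\Delta\subset\mathbb T$ we thus have a covering with $d$ sheets. Its monodromy group $G$ is transitive, because $U\times V$ is irreducible.

In logarithmic coordinates the tangent spaces of $U$ and $V$ are $P/r$ and $Q/w$, modulo constant vectors, and $d\varphi(u,v)=fv-eu$. With $H:=\operatorname{diag}(w/r)$, the kernel of $d\varphi$ is isomorphic to $K/\mathbb Cr$, where $K:=\{y\in P:A^THy=0\}$. Therefore

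$$\operatorname{corank}d\varphi=n-\operatorname{rank}A^TH[A,b].$$

Let $\Sigma^\circ$ be the set of $(r,w)\in U\times V$ with

$$\operatorname{rank}A^THA=\operatorname{rank}A^TH[A,b]=n-1, \tag{3.3}$$

and let $\Sigma$ be its closure. We first obtain a real point of $\Sigma^\circ$ from a change of sign in a least squares residual.

**Lemma 3.1** There are an index $l$, a real $H=\operatorname{diag}(h)$ with $h_l<0$ and all other $h_j>0$, and a real $y\in R(A)$ without zero components, such that $[A,b]^THy=0$. This $H$ satisfies (3.3).

**Proof.** By Lemma 2.3 with $p=2$, some component $r_l$ of the weighted least squares residual takes both signs. Its zero set is semialgebraic and separates the orthant of weights, so has dimension at least $m-1$. Where $r_l=0$ the normal equations do not involve the $l$th weight. Hence $r_l=0$ on a set $Z$ of vectors $(h_j)_{j\ne l}$ with $\dim Z\ge m-2$.

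For such a vector let $y\in R(A)$ minimize $\sum_{j\ne l}h_jy_j^2$ subject to $y_l=1$. The minimum is positive, since $M/0$ is connected; let $h_l$ be its negative. Then $Hy$ is orthogonal to $y$ and to the vectors of $R(A)$ vanishing at $l$, so $A^THy=0$. The normal equations $A^THr=0$ give $r^THy=0$. Thus $Hy\perp P$.

Now give coordinate $l$ of $L$ the role of $0$. The relation $Hy\perp P$ says that $(0,y)\in L$ is the least squares solution of this new system, for the weights $(h_j)_{j\ne l}$ and any $h_0>0$. If $y$ has a zero component, the zero set of $(0,y)$ has $\kappa\ge2$. By Lemma 2.1(b) such weights form a set of dimension at most $m-2$, hence at most $m-3$ when the free weight $h_0$ is omitted. So some point of $Z$ gives a $y$ without zero components.

The form $\sum h_jy_j^2$ is positive definite on a hyperplane of $R(A)$, so $\operatorname{rank}A^THA\ge n-1$. Since $[A,b]^THA$ has a nonzero kernel, (3.3) follows. □

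The next lemma rests on the following part of the Main Theorem of Denham, Schulze and Walther [4]:

*If $L\subset\mathbb C^E$ has dimension at least 2 and a 3-connected matroid, then the set $D$ of $h\in\mathbb C^E$ for which the form $\sum_{i\in E}h_iy_iy_i'$ on $L$ has corank at least 2 is irreducible.*

**Lemma 3.2** The variety $\Sigma$ is irreducible. Any irreducible hypersurface of $U\times V$ on which $d\varphi$ generically has corank one equals $\Sigma$.

**Proof.** The matrix of the form is

$$\begin{pmatrix}A^THA&-A^THb\\-b^THA&b^THb+h_0\end{pmatrix}.$$

Consider the open part of $D$ where $h_1\cdots h_m\ne0$ and $\operatorname{rank}A^THA\ge n-1$. There the matrix has rank $n-1$, condition (3.3) holds, and the kernels $K$ form a vector bundle. Conversely, if (3.3) holds, a suitable $h_0$ makes the rank $n-1$. So $\Sigma^\circ$ is the image of an open subset of this bundle under $(h,r)\mapsto(r,Hr)$, and is irreducible.

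At a point of corank one outside $\Sigma^\circ$ we have $A^THb\notin R(A^THA)$, which forces $r\in R(A)$. It remains to show that the irreducible hypersurface $\{r\in R(A)\}$ is generically noncritical. It contains the point $(y,Hy)$ of Lemma 3.1. At its generic point, therefore, $A^THA$ has rank $n-1$, with kernel spanned by the $x$ for which $r=Ax$. Also $x^TA^THb=w^Tb\ne0$ generically, since $b\notin R(A)$. Hence $A^TH[A,b]$ has rank $n$. □

**Lemma 3.3** The closure $\Gamma$ of $\varphi(\Sigma)$ is a hypersurface. Over a generic point of $\Gamma$ the fiber of $X$ lies in $U\times V$ and contains exactly one critical point. There $\varphi$ is a **fold**, that is, it has the local form $(z,t)\mapsto(z,t^2)$.

**Proof.** With $l$ as in Lemma 3.1, normalize $r_l=w_l=\Lambda_l=1$ and omit coordinate $l$. The tangent space of $U$ becomes $T_r=\{y/r:y\in P,\ y_l=0\}$, and $T_w$ is defined likewise. For positive $\xi\in\mathbb R^{m-1}$ put $\langle u,v\rangle:=\sum_{j\ne l}\xi_ju_jv_j$.

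Call $r\in U$ a **$\xi$–center** if it is a critical point of $\sum\xi_j\log r_j$, that is, if $\langle\mathbf 1,T_r\rangle=0$. Define $\xi$–centers in $V$ in the same way. They have three properties, the first two well known [13].

(i) *They are real.* For $y=\operatorname{Im}r$, the imaginary part of $\langle\mathbf 1,y/r\rangle$ is $-\sum\xi_jy_j^2/|r_j|^2$. So $y=0$.

(ii) *They move analytically with $\xi$.* Indeed, the Hessian is negative definite. Differentiating $\langle\mathbf 1,y/r\rangle=0$ gives $d\log r=\Pi_r\,d\log\xi$, where $\Pi_r$ is the orthogonal projection on $T_r$ for $\langle\,,\rangle$.

(iii) *If $r\ne r'$ are $\xi$–centers, then $\|\Pi_r-\Pi_{r'}\|=1$.* The norm is at most $1$. The nonzero vector $u=(r'-r)/r$ lies in $T_r$, and it is orthogonal to $T_{r'}$, because

$$\langle u,y/r'\rangle=\langle\mathbf 1,y/r\rangle-\langle\mathbf 1,y/r'\rangle=0.$$

The pair $(y,Hy)$ of Lemma 3.1 consists of $\xi$–centers for $\xi_j=h_jy_j^2$, since $Hy\perp P$ and $y\perp Q$. Continue it to pairs $(r(\xi),w(\xi))$ for nearby $\xi$. These are critical points of $\varphi$, as $T_r+T_w\subset\mathbf 1^\perp$. They lie in $\Sigma^\circ$, as the rank of $A^THA$ cannot drop. So $T_r+T_w=\mathbf 1^\perp$, and $T_r\cap T_w$ is a line.

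By (ii), the logarithmic derivative of $\Lambda(\xi):=\varphi(r(\xi),w(\xi))$ is $f\Pi_w-e\Pi_r$. If $f\Pi_wu=e\Pi_ru=:v$, then $v\in T_r\cap T_w$ and

$$\langle v,v\rangle=f\langle u,v\rangle=e\langle u,v\rangle.$$

Since $e\ne f$, we get $v=0$ and $u\perp T_r+T_w$. The derivative thus has rank $m-2$. Consequently $\Sigma$ and $\Gamma$ are hypersurfaces, and the points $(r(\xi),w(\xi))$ and $\Lambda(\xi)$ are Zariski dense in them. It suffices to prove the remaining claims at $\Lambda(\xi)$ for generic $\xi$, where the tangent space of $\Gamma$ is $\mathbf 1^\perp$.

In homogeneous coordinates the normal of $\Gamma$ is $(\xi,-\sum\xi_j)$, which has no zero component. The image of $X_{\{i\}}$ is invariant under changes of $\Lambda_i$, so its closure is not $\Gamma$. By (3.2), the fiber lies in $U\times V$.

Let $(r',w')$ be any critical point in the fiber. By genericity it lies on a component of the critical locus which is mapped locally isomorphically onto $\Gamma$. So it continues analytically with $\xi$, as a critical point over $\Lambda(\xi)$. The image of $d\varphi$ there is a proper subspace containing the tangent space $\mathbf 1^\perp$ of $\Gamma$. Hence $r'$ and $w'$ are $\xi$–centers too. Differentiating $\varphi(r,w)=\varphi(r',w')$ gives

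$$e\,(\Pi_r-\Pi_{r'})=f\,(\Pi_w-\Pi_{w'}).$$

By (iii) the left side has norm $0$ or $e$, and the right side has norm $0$ or $f$. So both vanish, and $(r',w')=(r,w)$.

At a generic point of $\Sigma$ the map has the local form $(z,t)\mapsto(z,t^\nu)$ with $\nu\ge2$. Take a real $v\ne0$ in $T_r\cap T_w$. Along the curve $\big(r(1+fvt),\,w(1+evt)\big)$,

$$\log\varphi=\text{const}+\tfrac12ef(f-e)\,v^2t^2+O(t^3). \tag{3.4}$$

Since $\langle\mathbf 1,v^2\rangle>0$, a local equation of $\Gamma$ vanishes to order exactly two on this curve. Hence $\nu=2$. □

Thus a small loop around $\Gamma$ acts as a transposition. Let $G_0$ be the subgroup generated by its conjugates in $G$, and call the orbits of $G_0$ **blocks**. Then $G$ permutes the blocks, and $G_0$ is the product of their symmetric groups. By Lemmas 3.2 and 3.3, two sheets that meet at any fold of $\varphi$ lie in one block.

**Lemma 3.4** A small loop around any component $C$ of $\Delta$ maps every block to itself.

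**Proof.** We may assume $C\ne\Gamma$. Approach a generic point of $C$ in a transversal disc. By properness each sheet has a limit in $X$, and the loop only permutes sheets with the same limit. We show that such sheets lie in one block.

A component of the critical locus that dominates $C$ would generically have corank one. By Lemma 3.2 there is none. So a limit in $U\times V$ is noncritical, and belongs to only one sheet. By (3.2), the remaining case is that some $X_{\{i\}}$ dominates $C$ and the limit is a generic point of $X_{\{i\}}$.

*Step 1: a local equation.* Normalize one coordinate other than $i$ to be $1$. Let $g:=(w_j^f/r_j^e)_{j\ne i}$, a map to a torus of dimension $m-2$. Since $X_{\{i\}}$ dominates $C$, the restriction of $g$ to $\{r_i=w_i=0\}$ has rank $m-3$. We claim that its restrictions to $\{w_i=0\}$ and to $\{r_i=0\}$ are local isomorphisms at the limit point.

The ranks of these three restrictions do not depend on $e$ and $f$, so in proving the claim we may put $e=f=1$. The last two restrictions are then dominant: preimages are supplied by the least squares solutions for the connected matroids $M\setminus i$ and $M/i$, by Lemma 2.1(c). Their fibers are given by linear equations, so both are birational. A birational morphism of smooth varieties is a local isomorphism at the generic point of any hypersurface that it does not contract. This proves the claim.

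It follows that $(g,r_i)$ are local coordinates on $\mathbb P(P)\times\mathbb P(Q)$, and that $w_i=\sigma(g)+c(g,r_i)\,r_i$ with $d\sigma\ne0$ and $c\ne0$. Complete $\sigma$ to coordinates $(\gamma,\sigma)$ for $g$. Then $C$ is locally $\{\sigma=0\}$, and for all $\Lambda_i\ne0$ the variety $X$ is locally

$$\Lambda_i\,r_i^e=(\sigma+c\,r_i)^f. \tag{3.5}$$

*Step 2: rescaling.* Assume $e>f$; otherwise exchange $r$ with $w$ and $\Lambda$ with $1/\Lambda$. The sheets in question are the $f$ roots of (3.5) that tend to $0$ with $\sigma$. Continuation in $\Lambda_i$ preserves this set of roots, as well as the partition into blocks. So we may take $\Lambda_i=\varepsilon^{f-e}$, with $\varepsilon$ small and with $\varepsilon,\gamma$ generic.

Since $e$ and $f$ are coprime, the solutions of (3.5) are parametrized bijectively by $r_i=\varepsilon t^f$, $w_i=\varepsilon t^e$. Then $\sigma=\varepsilon s_\varepsilon(t)$, where $s_\varepsilon$ has a zero of order $f$ at $0$, and

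$$s_\varepsilon(t)\to t^e-c_0t^f\quad\text{as }\varepsilon\to0,\qquad c_0\ne0,$$

uniformly on bounded sets. Over a large disc, $s_\varepsilon$ is therefore a connected branched covering with $e$ sheets, which include our $f$ sheets.

Away from $t=0$ this covering has $e-f$ critical points. They are simple and have nonzero critical values. They are folds of $\varphi$, because $(\gamma,\Lambda_i,t)$ are local coordinates on $U\times V$ for $t\neq0$. Loops around their values thus only exchange sheets within blocks. The loop around $0$ fixes $e-f\ge1$ of the sheets. Among the $e$ sheets, those in the block of one fixed sheet therefore form a set invariant under all these loops. By connectedness this set contains all $e$ sheets. □

**Proof of Theorem 3.1.** The kernel of $\pi_1(\mathbb T\setminus\Delta)\to\pi_1(\mathbb T)$ is normally generated by small loops around the components of $\Delta$. By Lemma 3.4, the action on the set of blocks factors through $\pi_1(\mathbb T)=\mathbb Z^m/\mathbb Z\mathbf 1$. Every loop in $U\times V$ can be moved off $\varphi^{-1}(\Delta)$, so the stabilizer of a block contains $\varphi_*\pi_1(U\times V)$.

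Since $M$ and $M^*$ are simple, the hyperplanes $r_i=0$ of $\mathbb P(P)$ are distinct, and so are the hyperplanes $w_i=0$ of $\mathbb P(Q)$. Small loops around $r_i=0$ and $w_i=0$ are mapped to $-e$ and $f$ times the $i$th generator. As $e$ and $f$ are coprime, $\varphi_*$ is onto. So a block is invariant under the transitive group $G$. Hence there is only one block, and $G=G_0=\mathfrak S_d$.

Now pull the covering back by $\lambda\mapsto(\pm\lambda_i^f)$. Loops that are contractible in $\mathbb T$ lift to closed loops, so the monodromy group still contains $G_0$. The ratios $r_i/r_j$ and $w_i/w_j$ therefore generate an extension of $\mathbb C(\lambda)$ of degree $d$ with group $\mathfrak S_d$. It contains $x(\lambda)$, and has no proper intermediate field.

Finally, $x(\lambda)$ is not rational. The kernel direction in (3.4) moves $r$, so the two sheets near a fold have different $r\in U$. Hence $x(\lambda)$ generates the extension. □

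## 4 The system is prime and $p$ is irrational

Let $\alpha:=p-1$ be irrational. The following lemma adapts a residue argument of Rosenlicht [12].

**Lemma 4.1** Let $\mathbb F\supset\mathbb C$ be a field of meromorphic functions closed under differentiation. Let $t$ be transcendental over $\mathbb F$, with all $\partial t$, or all $\partial t/t$, in $\mathbb F$. Let $y,z\ne0$ be meromorphic and algebraic over $\mathbb F(t)$, and suppose that

$$\partial z/z-\alpha\,\partial y/y\in\mathbb F\quad\text{for all partial derivatives }\partial.$$

Then each of $y,z$ has the form $c\,t^a$, with $a$ rational and $c$ algebraic over $\mathbb F$. In the case $\partial t\in\mathbb F$ we have $a=0$.

**Proof.** Let $\delta$ be the derivation of $\mathbb F(t,y,z)$ that vanishes on $\mathbb F$, with $\delta t=1$ in the first case and $\delta t=t$ in the second. It commutes with each $\partial$, because the commutator is a derivation vanishing on $\mathbb F$ and on $t$. Hence $\theta:=\delta z/z-\alpha\,\delta y/y$ is annihilated by every $\partial$, and is a complex number.

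Regard $\mathbb F(t,y,z)$ as a function field of one variable over $\mathbb F$. Its differentials satisfy $dz/z-\alpha\,dy/y=\theta\,dt/\delta t$. Taking residues at a place $\nu$, we get

$$\nu(z)-\alpha\,\nu(y)=0\ \ \text{in the first case},\qquad\nu(z)-\alpha\,\nu(y)=\theta\,\nu(t)\ \ \text{in the second}.$$

In the first case $\nu(y)=\nu(z)=0$ at all places, so $y$ and $z$ are algebraic over $\mathbb F$. In the second, a place with $\nu(t)\ne0$ shows that $\theta=a'-\alpha a$ with $a,a'$ rational. Then $\nu(y)=a\,\nu(t)$ and $\nu(z)=a'\nu(t)$ at all places. Suitable powers of $y/t^a$ and $z/t^{a'}$ thus have no zeros or poles, and are algebraic over $\mathbb F$. □

**Remark 4.1** Distinct rational powers of $t$ are linearly independent over the algebraic closure of $\mathbb F$. Suppose that a vector $(c_it^{a_i})$ satisfies a homogeneous linear equation over $\mathbb F$. Then so does its coordinate projection on the set $\{i:a_i=0\}$.

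**Theorem 4.1** If the system is prime and $p$ is irrational, then $x(\lambda)$ has no generalized closed form near any point.

**Proof.** Suppose that it has one. Restrict to regular weights, and enlarge the tower to contain $w$. Put $y:=r/r_1$ and $z:=w/w_1$. By (2.1),

$$z_i=\pm(\lambda_i/\lambda_1)\,|y_i|^\alpha,$$

so $\partial z_i/z_i-\alpha\,\partial y_i/y_i\in\mathbb F_0$. Let $j$ be the least index such that all $y_i,z_i$ are algebraic over $\mathbb F_j$.

If $j\ge1$, then $t_j$ is transcendental over $\mathbb F_{j-1}$, and Lemma 4.1 gives $y_i=c_it_j^{a_i}$ with $a_1=0$. The values of $y$ span $P$, by Lemma 2.1(c). So by Remark 4.1 the coordinate projection on $\{i:a_i=0\}$ maps $P$ into itself. As the matroid of $P$ is connected, all $a_i$ vanish. The same argument applies to $z$ and $Q$, contradicting the choice of $j$.

Hence $j=0$, and both $y_i$ and $|y_i|^\alpha$ are algebraic over $\mathbb C(\lambda)$. Apply the first case of Lemma 4.1 to this pair, down the chain $\mathbb C\subset\mathbb C(\lambda_1)\subset\dots\subset\mathbb C(\lambda)$. It follows that $y$ is constant. This is impossible, since $\dim P\ge2$. □

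## 5 Systems solvable in closed form

**Theorem 5.1** Let $M$ be connected, and let $1<p<\infty$, $p\ne2$. The following are equivalent.

(a) $x(\lambda)$ has a closed form near some point.

(b) Near every point of a dense open set of weights, $x(\lambda)$ is given by arithmetic operations and powers with constant exponents.

(c) Every prime factor, with $n'$ unknowns and $n'+k'$ equations, satisfies the following condition.

| $p$ | Condition |
|---|---|
| $3$ | $n'\le2$ |
| $4$ or $5$ | $n'=1$ |
| $3/2$ | $k'\le3$ |
| $4/3$ or $5/4$ | $k'=2$ |
| any other $p$ | no prime factor is allowed, so $M$ is series-parallel |

**Proof.** A prime factor has $n'\ge1$ and $k'\ge2$. So for rational $p$ its degree $e^{n'}f^{k'-1}$ is at least $ef$, and the table lists exactly the cases of degree at most $4$.

Assume (a). By Lemma 2.2(a) every prime factor has a closed form near some point. If there is such a factor, then $p$ is rational by Theorem 4.1, and the degree is at most $4$ by Theorem 3.1 and Lemma 2.4. This gives (c).

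Assume (c). The prime factors have degree at most $4$, and are solved by radicals. A system with at most two equations either has no unknowns or is solved by (1.2). Now (2.2) and Lemma 2.2(b) give (b). Clearly (b) implies (a). □

**Remark 5.1** At regular weights $\partial\mu/\partial\lambda_i=|r_i|^p$. So the optimal value $\mu(\lambda)$ has a closed form in exactly the same cases.

**Remark 5.2** For $m=n+1$, the signs of the residual were shown in [10, Theorem 3.6] to be independent of $p$. By Lemma 2.3, a related property characterizes solvability. For $p\ne2$ outside the six listed values, there is a closed form if and only if the signs of the residual are the same for all regular weights.

In general position the formula (1.2) cannot be extended.

**Corollary 5.1** Let $n\ge1$ and $m\ge n+2$, and let all maximal minors of $A$ and of $[A,b]$ be nonzero. If $p\notin\{2,3,4,5,\frac32,\frac43,\frac54\}$, then $x(\lambda)$ has no closed form.

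**Proof.** Here $M$ is uniform, with rank and corank at least 2. So the system is prime. □

Next consider a graph with terminals $s,t$, such that adding an edge $st$ gives a loopless 2-connected graph $\mathcal G$. The **$p$–conductance** between the terminals is

$$\min\Big\{\sum_{uv}\lambda_{uv}|x_u-x_v|^p:\ x_s=1,\ x_t=0\Big\},$$

where the sum runs over the original edges.

**Corollary 5.2** If $p\notin\{2,3,\frac32\}$, the $p$–conductance has a closed form in the edge weights if and only if $\mathcal G$ is series-parallel. If $p=3$ or $p=\frac32$, it has one if and only if each triconnected component of $\mathcal G$ is a cycle, a bond or $K_4$.

**Proof.** This is (1.1), with $M$ the cycle matroid of $\mathcal G$. The prime factors are the triconnected components other than cycles and bonds. Such a component with $v$ vertices has $v\ge4$ and at least $3v/2$ edges. Hence $n'=v-2\ge2$ and $k'\ge v/2+1\ge3$. Each of $n'=2$ and $k'=3$ holds exactly for $K_4$. Apply Theorem 5.1 and Remark 5.1. □

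**Example 5.1** The Wheatstone bridge has $\mathcal G=K_4$, and degree $d=e^2f^2$. Under the quadratic law of pipe flow, $p=\frac32$, it is solved by a quartic equation. For $p=4$ its Galois group is $\mathfrak S_9$.

## 6 The weights are fixed and $b$ varies

Now let $x(b)$ denote the minimizer of (1.1) for fixed $A$ and $\lambda$. If $N(A^T)$ has a basis of vectors with disjoint supports, the problem splits into problems with $k\le1$, and $x(b)$ is linear by (1.2). We prove a converse.

**Theorem 6.1** Suppose that $N(A^T)$ has no basis of vectors with disjoint supports.

(a) If $p$ is irrational, then for every $\lambda$ the function $x(b)$ has no generalized closed form near any point.

(b) If $p$ is rational and $p\notin\{2,3,4,5,\frac32,\frac43,\frac54\}$, then for almost every $\lambda$ the function $x(b)$ has no closed form near any point.

**Proof.** Let the columns of $B$ be a basis of $Q$. Put $w=Bu$ and $c:=-B^Tb$. Condition (2.1), together with $B^Tr=c$, becomes

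$$\nabla\Phi(u)=c,\qquad\Phi(u):=\frac1q\sum_i\lambda_i^{1-q}\,|B_{i*}u|^q. \tag{6.1}$$

The map $\nabla\Phi$ is a homeomorphism of $\mathbb R^k$. The function $x(b)$ has a closed form of either kind near some point if and only if $u(c)$ does.

Equation (6.1) splits according to the connected components of the matroid of $Q$. By hypothesis one of them has rank at least 2, and we keep only this one. Terms with proportional rows can then be merged. The new weights depend submersively on the old ones, so null sets pull back to null sets. We may thus assume that $k\ge2$, that the matroid of $Q$ is connected, and that no two rows of $B$ are proportional. In particular $n\ge1$.

(a) Work on an open set where no $w_i$ vanishes, and follow the proof of Theorem 4.1 with $\mathbb F_0=\mathbb C(c)$. The argument for $z$ is unchanged.

For $y$, let $S:=\{i:a_i=0\}$, which contains $1$. The condition that $B^Ty$ is parallel to $c$ is linear over $\mathbb F_0$. By Remark 4.1, $\nabla\Phi_S$ is therefore parallel to $\nabla\Phi$ on an open set, where $\Phi_S$ is the sum of the terms with $i\in S$. Euler's identity gives $\nabla\Phi_S=(\Phi_S/\Phi)\nabla\Phi$, so $\Phi_S/\Phi$ is constant. But the functions $|B_{i*}u|^q$ are linearly independent, since on a generic line their continuations have distinct branch points. Hence $S=\{1,\dots,m\}$.

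As before we reach $j=0$, and conclude that $y$ and $z$ are constant. This contradicts $k\ge2$.

(b) The dual matroid $M^*$ is represented by $c$ and the rows of $B$, and has the same function $\kappa$ as $M$. Let $\operatorname{rk}_B$ and $\kappa_B$ refer to the rows of $B$ alone. For generic $c$ and nonempty proper $S\subset\{1,\dots,m\}$,

$$\kappa(S)=\min\{\operatorname{rk}_BS,\ \kappa_B(S)+1\}.$$

This is at least 1, and at least 2 when $|S|\ge2$. Also $\kappa(\{0\})=1$. So the system is prime, and $d\ge ef\ge5$.

Consider the rational map

$$\mathbb T\times V\dashrightarrow\mathbb P^{k-1}\times\mathbb T,\qquad(r,w)\mapsto(c,\Lambda)=(B^Tr,\ w^f/r^e).$$

It is a covering with $d$ sheets over a Zariski open set $O$. Its monodromy group is $\mathfrak S_d$, since by § 3 this already holds for a fixed generic real $c$. Outside a proper algebraic subset of $\mathbb T$, the projection $O\to\mathbb T$ is a locally trivial fibration [14, Corollaire 5.1]. For $\Lambda$ outside that subset, the monodromy group in $c$ alone is therefore normal in $\mathfrak S_d$.

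This group is also transitive. For fixed $\Lambda$, the pairs $(r,w)$ form the pullback of the covering $r\mapsto\Lambda r^e$ of $\mathbb T$ by the map $w\mapsto w^f$ on $V$. The pullback is connected, because $\pi_1(V)\to\pi_1(\mathbb T)$ is onto and $e,f$ are coprime.

So the group contains $\mathfrak A_d$. For almost every $\lambda$, all the points $(\pm\lambda_i^f)$ avoid the exceptional subset. A closed form for $u(c)$ would give one for $r$ and $w$, and hence for a primitive element of this covering. This contradicts Lemma 2.4. □

The word "almost" cannot be omitted from part (b).

**Example 6.1** Let $p=\frac65$, so that $q=6$. Let $A$ be a $4\times2$ matrix for which $B$ has the rows $(\cos\frac{i\pi}4,\sin\frac{i\pi}4)$, $i=1,\dots,4$. Then $\sum(B_{i*}u)^6=\frac54\|u\|_2^6$. For equal weights, (6.1) gives

$$r_i=\frac45\,\frac{(B_{i*}c)^5}{\|c\|_2^4},\qquad c=-B^Tb.$$

This residual is a nonlinear rational function of $b$. For almost all other weights there is no closed form, by Theorem 6.1(b). We do not know a description of the exceptional weights in general.
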